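# Which Sequential Tasks Admit Efficient Learning of Optimal Decision Trees? A Dichotomy for Black-Box Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision trees (DTs) make policies readable, and Iterative Bounding MDPs (IBMDPs) let a Reinforcement Learning (RL) agent trade their depth against their return. For classification, an optimal DT is obtained by solving one fully observable MDP. For sequential tasks, efficient learning with guarantees was left open. The main contribution of this paper is to characterize the dynamics for which it is possible. We define the *signalling number* of a transition function, which counts the distinguishable ways in which actions can move the next state. If this number is bounded at every scale, a black-box learner finds a near-optimal DT for all features and rewards. Its running time is polynomial in the number of feature bounds, and almost linear if resets are allowed. For every other family of dynamics, no polynomial-time learner exists unless NP ⊂ P/poly, and non-uniform Gap-ETH forces a time doubly exponential in the depth, as for exhaustive search.

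**Keywords:** Reinforcement Learning, Decision Trees, Interpretability, Computational Complexity

## 1 Introduction

A policy written as a small DT can be inspected and verified before it is deployed. Such a policy is usually fitted to a neural expert, which does not guarantee that it is the best tree of its size. IBMDPs (Topin et al., 2021) optimize the tree directly: testing a feature is an action with a price, and a deterministic policy that reads only the current feature bounds is a DT.

Kohler, Akrour and Preux (2023a) proved that, for classification, this partially observable problem is equivalent to a fully observable MDP over the set $\Omega$ of feature bounds. The gain is exponential, since $|\Omega|$ is singly exponential in the depth while the number of trees is doubly exponential. Their proof needs the next base state to be independent of the action. They left open whether optimal trees can provably be learned for sequential base tasks.

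Known hardness results for memoryless policies exclude an efficient method for all tasks. We therefore ask for which dynamics the exponential gain survives, and we answer this for every family of dynamics. The obstacle is signalling: a decision taken in one leaf can alter what is worth doing in another. The gain survives exactly when the number of distinguishable signals is bounded. Section 2 reviews earlier work and Section 3 fixes notation. We then proceed as follows.

**Section 4**: we define the signalling number and show that *any* dynamics for which it is large make DT learning hard.

**Section 5**: we give a black-box learner whose cost is controlled by the same number, and which plans only in fully observable MDPs.

**Section 6**: we derive the dichotomy and apply it to discounted tests and to memoryless policies.

Proofs are in the Appendix.

## 2 Decision Trees for Sequential Tasks

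### 2.1 Imitation and Exact Search

VIPER (Bastani et al., 2018) fits a DT to an expert. Optimal DT policies for tabular MDPs can be computed by integer programming (Vos and Verwer, 2023), without a polynomial time bound. Dynamic programming over boxes (Nijssen and Fromont, 2007) handles objectives that are sums over leaves, which a sequential return is not.

### 2.2 Reactive Policies

Kohler et al. (2023b) give a convergent algorithm for classification IBMDPs and again leave the sequential case open. Kohler et al. (2026) explain its practical difficulty through partial observability. Optimal memoryless policies are hard to compute (Littman, 1994) and to approximate (Lusena et al., 2001). These results construct particular hard dynamics, whereas we prove hardness for all dynamics that our algorithm does not cover. Signalling as a source of difficulty in control goes back to Witsenhausen (1968).

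### 2.3 Policy Search and Dense Constraints

Kakade and Langford (2002) and Bagnell et al. (2003) reduce policy search to classification. Their guarantees need a good restart distribution, and they return mixtures or time-dependent policies. Sekhari et al. (2021) and Krishnamurthy et al. (2025) bound the *sample* complexity of agnostic policy learning in low-rank and block MDPs. Amortila et al. (2024) separate latent dynamics from observations, as we do, and show that pushforward coverability suffices for statistical tractability.

Our algorithm borrows exhaustive sampling and weak regularity from approximation schemes for dense constraint problems (Arora et al., 1999; Frieze and Kannan, 1999). In that area, Romero et al. (2021) give a general sufficient condition for a scheme to exist and ask whether it is necessary.

To our knowledge, no earlier work gives a necessary and sufficient condition on the dynamics for efficient learning of DT policies.

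## 3 Preliminaries

### 3.1 Plants and Base Tasks

A *plant* $P$ consists of a countable latent set $Z$, actions $\{0,\dots,K-1\}$ with $K\ge2$, and transition probabilities $P(\cdot|z,a)$. A *task over $P$* adds:

- an initial law $\mu$ on $Z$;
- a sensor $W(\cdot|z)$ with values in a countable set;
- features $\phi(x)\in[0,1]^d$ and rewards $R(x,a)$, defined on base states $x=(z,y)$.

At each step $y$ is drawn afresh from $W(\cdot|z)$. No bound below depends on the number of states.

Every countable MDP is a task over its own transition function. A classification MDP is a task over the one-state plant, with $y$ the training example.

### 3.2 Iterative Bounding Markov Decision Problems

**Trees.** A test compares one of the $d$ features with one of $p$ equally spaced thresholds inside its current bounds. Fix a maximum depth $D\ge1$. Let $\Omega$ be the set of sequences of at most $D$ tests with their outcomes, each viewed as a box. Let $\mathcal T$ be the set of DTs of depth at most $D$. Then
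$$|\Omega|=\sum_{\ell\le D}(2pd)^\ell,\qquad \log|\mathcal T|\le 2^{D+1}\log(pd+K).$$

**Objective function.** Playing $a$ after $\ell$ tests earns $r(x,a,\ell)=R(x,a)+\zeta\ell$, where $\zeta$ is known. We scale rewards so that $|r|\le1$. For $\gamma\in(0,1)$, put $H=1/(1-\gamma)$ and
$$J(T)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t\, r\big(x_t,T(x_t),\ell_T(x_t)\big),$$
where $\ell_T(x)$ is the depth of the leaf containing $x$. This is the return of Topin et al. with discount $1$ on tests. Section 6.2 treats discounted tests. A tree $T\in\mathcal T$ is *$\varepsilon$-optimal* if $J(T)\ge\max_{\mathcal T}J-\varepsilon$.

### 3.3 Black-Box Learners

A learner runs episodes from $\mu$ and sees only features and rewards. Episodes last at most $L$ steps, where the *horizon* $L$ is independent of $D,d,p$ and the task. This prevents an arbitrary plant from carrying out long computations on the learner's behalf. A learner *with resets* may also resume from any state it has visited, with steps still counted from the start of that episode.

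Time counts environment steps and operations on finite-precision numbers. Learners must succeed with probability at least $3/4$.

## 4 Signalling Makes Tree Learning Hard

### 4.1 The Signalling Number

For $\eta>0$, let $\mathrm{sig}_\eta(P)$ be the supremum of the integers $n$ for which there are latent states $z_i$, actions $a_i,b_i$ and **pairwise disjoint** sets $B_i\subseteq Z$ with
$$P(B_i|z_i,a_i)-P(B_i|z_i,b_i)\ge\eta,\qquad i=1,\dots,n.$$

**Uncontrolled plants.** If actions do not affect transitions, then $\mathrm{sig}_\eta=0$, however complex the chain is.

**Noisy control.** Suppose $|P(\cdot|z,a)-P(\cdot|z,b)|\le C\nu$ for all $z,a,b$ and one probability distribution $\nu$. Then $\nu(B_i)\ge\eta/C$, so $\mathrm{sig}_\eta\le C/\eta$. This covers $C$ latent states, mixtures of $C$ fixed distributions, and transition densities bounded by $C$.

**Deterministic plants.** For $\eta\le1$, $\mathrm{sig}_\eta$ is the number of distinct successors of the states at which the action matters.

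The noisy case has an approximate converse, in the spirit of the Kadec–Pełczyński alternative (1962).

**Proposition 1.** *If $\mathrm{sig}_\eta(P)\le n$, there is $\nu:Z\to[0,\infty)$ of total mass at most $2n$ such that, for all $z,a,b$,*
$$\sum_{z'}\big(|P(z'|z,a)-P(z'|z,b)|-\nu(z')\big)_+\le4\eta .$$

### 4.2 A Lower Bound for Every Plant

Consider digraphs with $N$ arcs on the vertices $\{1,\dots,2N\}$, with loops and repeated arcs allowed. The *directed cut* of a map $\pi$ from vertices to $\{0,1\}$ is the number of arcs $(u,v)$ with $\pi(u)=1$ and $\pi(v)=0$. Let $\mathrm{Cut}_\xi(N)$ be the size of the smallest Boolean circuit that always finds a directed cut within $\xi N$ of the maximum.

Non-uniform Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) is the following hypothesis. For some $c>0$, no circuits of size $2^{cq}$ distinguish satisfiable 3-CNF formulas with $q$ clauses from those in which at most $(1-c)q$ clauses can be satisfied.

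Max-3SAT has a linear-size gap-preserving reduction to Max-Cut (Papadimitriou and Yannakakis, 1991). Replace each edge by two opposite arcs and pad with loops. Together with the PCP theorem (Arora et al., 1998), this gives a constant $\xi\in(0,1)$, fixed from now on, such that:

- $\mathrm{Cut}_\xi(N)$ is not $N^{O(1)}$, unless NP ⊂ P/poly;
- $\mathrm{Cut}_\xi(N)$ is not $2^{o(N)}$, under non-uniform Gap-ETH.

**Theorem 1.** *Let $P$ be any plant with $\mathrm{sig}_\eta(P)\ge16K^2N/\eta$, and let $\gamma\in(0,1)$. Put*
$$D=\lceil\log_2(2N+1)\rceil,\qquad \varepsilon=\frac{\gamma(\xi\eta)^4}{10^9H^7}.$$
*Suppose a learner with horizon $L$ finds an $\varepsilon$-optimal tree in time $t$ on every task over $P$ with $d=p=1$ and $\zeta=0$. Then*
$$\mathrm{Cut}_\xi(N)\le(KNt)^{O(L)}.$$
*This holds even if the learner has resets and sees full base states.*

We cannot modify the plant, so the proof must control whatever it does after a signal is sent. It does this with shaped rewards that telescope along the uncontrolled dynamics.

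## 5 Near-Optimal Trees by Solving Fully Observable MDPs

Two trees that agree equally often with a few well-chosen reference trees have almost the same effect on the future. Among such trees, only the immediate reward remains to be optimized, and that is a classification problem. We first define the MDP that solves it, then explain how the references are found.

### 5.1 Agreement-IBMDP

Fix an integer $m$, a sample of base states, reference trees $U_1,\dots,U_j$, and a weight $w(o,a)$ for each possible leaf. Let $\Sigma\subset[0,1]^j$ be the grid of step $1/(m(D+1))$, and let $\lfloor\cdot\rfloor$ round down to it. The *signature* of a tree is defined from the leaves up.

- A leaf $(o,a)$ has signature $\lfloor v\rfloor$, where $v_i$ is the fraction of the sample points in $o$ at which $U_i$ plays $a$.
- A node $o$ whose children have signatures $s',s''$ has signature $\lfloor qs'+(1-q)s''\rfloor$, where $q$ is the fraction of the sample points in $o$ that go to the first child.

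Fractions are $0$ in boxes without sample points. The Agreement-IBMDP (AIBMDP) is the following undiscounted MDP.

**State space.** Pairs $(o,s)\in\Omega\times\Sigma$. The vector $s$ is the signature promised for the subtree at $o$.

**Action space.** Any label $a$ such that the leaf $(o,a)$ has signature $s$. Above depth $D$, also any test together with promises $s',s''$ that combine to $s$. A state with no action has value $-\infty$.

**Transition function.** A label ends the episode. A test moves to either child, with its promise, with probability $1/2$.

**Reward function.** A label $a$ at a box $o$ of depth $\ell$ earns $2^\ell w(o,a)$. Tests earn $0$.

Carrying rounded promises in the state is a known device in constrained planning (McMahan, 2024).

**Proposition 2.** *Solving the AIBMDP from $(\mathrm{root},s)$ gives a tree of maximum total leaf weight among those with signature $s$, if there is one. If two trees have the same signature, their empirical rates of agreement with each $U_i$ differ by at most $1/m$.*

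### 5.2 Finding the Reference Trees

Fix $\varepsilon\in(0,1)$ and put
$$\eta=\frac{\varepsilon}{150H^2}.$$
Given $n\ge\max(1,\mathrm{sig}_\eta(P))$, put
$$k=\Big\lceil\frac n{\eta^2}\Big\rceil,\qquad m=\Big\lceil\frac{8HKn}{\eta^2}\Big\rceil,\qquad \Lambda=\lceil H\ln(1/\eta)\rceil .$$
Below, $\tau$ is a fresh geometric time, equal to $t$ with probability $(1-\gamma)\gamma^t$ and then capped at $\Lambda$.

**Step 1: guess anchors.** An *anchor* is a pair $(\beta,a)$ of a state distribution that can be sampled and an action. A guess consists of $k$ anchors.

- *With resets*, play uniformly random actions and take the state and action at time $\tau$, so that $\beta$ is a point mass. Make $4K^{k(\Lambda+1)}$ independent guesses.
- *Without resets*, a history $(o_0,a_0,\dots,o_t,a_t)$ of boxes and actions with $t\le\Lambda$ defines the anchor $(\beta,a_t)$. To sample $\beta$, replay $a_0,\dots,a_{t-1}$ until an episode passes through all the boxes, and keep its last state. Try all $k$-tuples of histories, with the time limit given in Appendix A.4.

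Steps 2 and 3 are run for each guess.

**Step 2: build a signed sampler.** With probability $1/(2H-1)$, start a new episode and set $\sigma=1$. Otherwise pick a uniform anchor $(\beta_i,a_i)$ and a uniform sign $\sigma$, draw a state from $\beta_i$, and play $a_i$ if $\sigma=1$ or action $0$ if $\sigma=-1$. In both cases, then play action $0$ for $\tau$ steps.

Let $\rho$ be the law of the final state, and put
$$\hat\lambda(x)=(2H-1)\,\mathbb E\big[\sigma\,\mathbf 1\{\text{final state}=x\}\big].$$
For a good guess, $\hat\lambda$ approximates the state distribution of an optimal tree. For trees $T$ and $U$, define:

- $b(U)$, the $\hat\lambda$-weighted immediate reward of $U$;
- $c_T(U)$, the $\hat\lambda$-weighted discounted future reward of playing $U$ once and $T$ afterwards.

Both are sums over the leaves of $U$. So are their Monte Carlo estimates $\hat b$ and $\hat c_T$.

**Step 3: refine.** Draw a sample from $\rho$ to define signatures, and start with no references. Repeat the following $m$ times.

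1. For each attainable signature $s$, solve the AIBMDP to find a tree $T_s$ with signature $s$ that maximizes $\hat b$. Record $T_s$ as a candidate.
2. For each such $s$, estimate $c_{T_s}$ by rollouts. Solve the AIBMDP to find a tree $T'_s$ with signature $s$ that maximizes $\hat c_{T_s}$.
3. Add to the references the pair $(T_s,T'_s)$ with the largest *gain* $\hat c_{T_s}(T'_s)-\hat c_{T_s}(T_s)$.

**Step 4: select.** Evaluate all candidates by rollouts and return the best.

**Theorem 2.** *On every task over $P$, this learner has horizon $3\Lambda+2$ and returns an $\varepsilon$-optimal tree with probability at least $3/4$. With $m=O(nKH^5/\varepsilon^2)$ as above, its running time is*
$$m^{O(m)}\,|\Omega|^{1+o(1)}\ \text{ with resets},\qquad |\Omega|^{O(m\log m)}\ \text{ without resets}.$$

The output is a single deterministic tree in $\mathcal T$. The learner needs no expert, restart distribution or critic class, and it does not assume that any tree is close to the optimal unrestricted policy.

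## 6 A Dichotomy for Sequential Tasks

### 6.1 Main Result

**Theorem 3.** *Let $\mathcal P$ be any family of plants with $K$ actions, and fix any $\gamma\in(0,1)$.*

*(a) Suppose $\sup_{P\in\mathcal P}\mathrm{sig}_\eta(P)<\infty$ for every $\eta>0$. Then, for every $\varepsilon>0$, $\varepsilon$-optimal trees can be learned on all tasks over $\mathcal P$ in time $|\Omega|^{O(1)}$, and in time $|\Omega|^{1+o(1)}$ with resets.*

*(b) Otherwise there is $\varepsilon>0$ for which no learner runs in time $|\Omega|^{O(1)}$, unless NP ⊂ P/poly. Under non-uniform Gap-ETH, none runs in time $2^{o(|\Omega|)}$. This holds already for $d=p=1$, with resets and full base states.*

For $d=p=1$, evaluating every tree takes time $2^{O(|\Omega|)}$. Under the stated hypothesis, a family is therefore either almost as easy as classification or as hard as exhaustive search. Which case holds does not depend on the discount, on resets, or on showing the full state to the learner, as asymmetric critics do.

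The two bounds are also close quantitatively. At fixed $K$, $\gamma$ and accuracy, a signalling number $n$ costs a factor $2^{O(n\log n)}$ with resets, while Theorem 1 rules out $2^{o(n)}$. The scales $\eta$ in the two statements are polynomially related.

### 6.2 Discounted Tests

Kohler et al. (2023a) apply the discount $\gamma$ after tests as well. Our learner also covers this objective, normalized by $1-\gamma$.

**Proposition 3.** *Suppose $|R|\le1$ and $P(\cdot|z,a)\le C\nu$ for all $z,a$ and some probability distribution $\nu$. With discounted tests, an $\varepsilon$-optimal tree can be learned within the time bounds of Theorem 2, with $m=C\cdot\mathrm{poly}(K,H,1+|\zeta|,1/\varepsilon)$.*

Classification is the case $C=1$.

### 6.3 Memoryless Policies

Take a partially observable MDP with $q$ observations. Encode the observation as one feature, with $p=1$ and $D=\lceil\log_2q\rceil$. The trees are then exactly the deterministic memoryless policies, and $|\Omega|<4q$. The hard tasks of Theorem 1 have this form. So Theorem 3 also characterizes the latent dynamics for which the best such policy can be approximated in time polynomial in $q$, for all sensors and rewards.

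## 7 Future Work

### 7.1 Beyond Worst-Case Constants

Our learner is exponential in $\mathrm{poly}(H/\varepsilon)$ and is not meant to be run with these constants. We do not know the best exponents, or whether almost linear time is possible without resets.

### 7.2 Beyond Arbitrary Sensors

The lower bound chooses the features and rewards, so a particular task over a hard plant may still be easy. It is also proved only for undiscounted tests. When tests are discounted, the depth of a leaf becomes a signal too, and we give only the upper bound.

## 8 Conclusion

Optimal classification trees can be found by solving a fully observable MDP. We showed that a black-box learner can extend this to sequential tasks, to any fixed accuracy, whenever the signalling number of the dynamics is bounded at every scale. Under standard complexity assumptions, no efficient learner exists for any other family of dynamics.

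## Appendix A: Proofs

Throughout, $\|\cdot\|$ is the $\ell_1$ norm, and $\nu(f)=\sum_x\nu(x)f(x)$. We write $P_{x,a}$ for the law of the next base state and $T(a|x)$ for the probability that $T$ plays $a$ at $x$. Let $r_T(x)$ be the expected immediate reward of $T$ and $V^T$ its unnormalized value function. Let $\lambda^T$ be its normalized discounted state distribution. Put
$$Q^T(x,U)=r_U(x)+\gamma\sum_aU(a|x)\,P_{x,a}(V^T).$$
Both $|V^T|$ and $|Q^T|$ are at most $H$. The performance difference lemma (Kakade and Langford, 2002) states that
$$J(U)-J(T)=\sum_x\lambda^U(x)\,\big[Q^T(x,U)-Q^T(x,T)\big].\tag{1}$$

### A.1 Proposition 1: one measure dominates all signals

Let $\mathcal F$ be the set of functions $(P(\cdot|z,a)-P(\cdot|z,b))_+$. Given $f_1,\dots,f_j\in\mathcal F$, let $B_i$ be the set of points where $\max_lf_l$ is positive and is first attained at $l=i$. These sets are disjoint, and $f_i(B_i)\le1$ is a difference of the kind used to define $\mathrm{sig}_\eta$. So at most $n$ of the numbers $f_i(B_i)$ reach $\eta$, and
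$$\|\max_{i\le j}f_i\|\le n+\eta j.$$

Start from $\nu=0$. While some $f\in\mathcal F$ has $\|(f-\nu)_+\|>2\eta$, replace $\nu$ by $\max(\nu,f)$. After $j\ge1$ steps we have $2\eta j<\|\nu\|\le n+\eta j$, so $j<n/\eta$. The process therefore stops with $\|\nu\|\le2n$. The positive and negative parts of any difference both lie in $\mathcal F$, and each contributes at most $2\eta$ to the sum in the statement. $\square$

### A.2 Theorem 1: embedding a directed cut

**Separating the signals.** At least $16N/\eta$ witnesses share one ordered pair of actions, which we rename $(1,0)$. Put $\Delta_z=P(\cdot|z,1)-P(\cdot|z,0)$ and $M_{ij}=\Delta_{z_i}(B_j)$. Then $M_{ii}\ge\eta$ and $\sum_j|M_{ij}|\le2$.

We thin the witnesses, as in Rosenthal's lemma (1970). Keep each index independently with probability $\eta/8$. For a kept $i$, the sum of $|M_{ij}|$ over the other kept $j$ has mean at most $\eta/4$. It is thus at most $\eta/2$ with probability at least $1/2$. Hence some $N$ indices, renamed $1,\dots,N$, satisfy
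$$\sum_{j\le N,\ j\ne i}|M_{ij}|\le\eta/2\qquad(i\le N).$$
The resulting $N\times N$ matrix $M$ is diagonally dominant with margin $\eta/2$. It is invertible, so the $z_i$ are distinct, and the absolute row sums of $M^{-1}$ are at most $2/\eta$.

Let $\mu$ be uniform on $z_1,\dots,z_N$. Put $g_j=\sum_l(M^{-1})_{lj}\mathbf 1_{B_l}$ and $\psi_j=g_j-\mu(g_j)$. Each $\Delta_z$ has total mass zero and the $B_l$ are disjoint, so
$$\Delta_{z_i}(\psi_j)=\mathbf 1\{i=j\},\qquad\mu(\psi_j)=0,\qquad\sum_j|\psi_j(z)|\le4/\eta .$$

Let $P_0$ be the latent kernel of action $0$, and $\lambda_0$ its normalized discounted distribution from $\mu$. Note that $\lambda_0(z_i)\ge1/(HN)$. Define the shaping terms (Ng et al., 1999)
$$h_j=\tfrac\eta8(\psi_j-\gamma P_0\psi_j).$$
They satisfy $\sum_j|h_j(z)|\le1$ for all $z$.

**The task.** Put $\theta=\xi\eta/(160H^2)$. At $z$, the sensor outputs:

- *sender $i$*, if $z=z_i$, with probability $\theta/(HN\lambda_0(z_i))\le\theta$;
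- *receiver $j$*, with probability $\theta^2|h_j(z)|$;
- *idle*, otherwise.

Given a digraph with arcs $(u_j,v_j)$, the *symbol* of a state is $u_i$ for sender $i$, $v_j$ for receiver $j$, and $0$ for idle. The only feature is $(\text{symbol}+\frac12)2^{-D}$. Every map from symbols to actions is realized by a tree in $\mathcal T$, and every tree is such a map. If distinct states must have distinct features, add perturbations smaller than $2^{-D-1}$, which no tree in $\mathcal T$ detects.

Action $0$ is always *legal*, and action $1$ is legal at non-idle states. Illegal actions earn $-1$. Action $0$ at receiver $j$ earns $\frac12\operatorname{sign}h_j(z)$. All other rewards are $0$.

**Illegal actions do not help.** Let $\pi$ be obtained from a tree $T$ by replacing illegal actions with $0$. Given the latent state, the expected reward of $\pi$ has absolute value at most $\theta^2/2$. Hence $|P_{x,a}(V^\pi)|\le H\theta^2/2$. Wherever $T$ and $\pi$ differ,
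$$Q^\pi(x,T)-Q^\pi(x,\pi)\le-\tfrac12+H\theta^2<0.$$
By (1), $J(\pi)\ge J(T)$.

**The value of a legal policy.** View a legal $\pi$ as a map from vertices to $\{0,1\}$. Let $\lambda$ be its latent discounted distribution, and $\bar\pi(z)\le2\theta$ the probability that it plays $1$ at $z$. Then
$$J(\pi)=\frac{\theta^2}2\sum_j(1-\pi(v_j))\,\lambda(h_j),\tag{2}$$
$$\lambda-\gamma\lambda P_0=(1-\gamma)\mu+\gamma\sum_z\lambda(z)\bar\pi(z)\Delta_z .\tag{3}$$
Subtracting $\lambda_0-\gamma\lambda_0P_0=(1-\gamma)\mu$ from (3) gives $\|\lambda-\lambda_0\|\le4H\theta$. Applying (3) to $\psi_j$ gives
$$\lambda(h_j)=\frac{\gamma\eta}8\sum_z\lambda(z)\bar\pi(z)\Delta_z(\psi_j).$$

Write
$$\lambda(z)\bar\pi(z)=\sum_i\mathbf 1\{z=z_i\}\frac{\theta\,\pi(u_i)}{HN}+e(z).$$
Senders contribute at most $\theta\|\lambda-\lambda_0\|$ to $\|e\|$, and receivers at most $\theta^2$. So $\|e\|\le5H\theta^2$. Since $\sum_j|\Delta_z(\psi_j)|\le8/\eta$ for every $z$,
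$$\sum_j\Big|\lambda(h_j)-\frac{\gamma\eta\theta\,\pi(u_j)}{8HN}\Big|\le5\gamma H\theta^2 .$$
Put $\kappa=\gamma\eta\theta^3/(16H)$. Substituting in (2) yields
$$\Big|\frac{J(\pi)}\kappa-\frac{\mathrm{cut}(\pi)}N\Big|\le\frac{40H^2\theta}{\eta}=\frac\xi4 .$$
The accuracy in the theorem satisfies $\varepsilon\le\kappa\xi/2$. After its illegal actions are replaced, an $\varepsilon$-optimal tree therefore gives a cut within $\xi N$ of the maximum.

**From the learner to a circuit.** The law of the base states, given the actions, does not depend on the digraph. Sample in advance a forest of depth $L$, with $t$ initial states and $t$ independent successors for each node and action. At each node, store the sensor output, the reward sign, and as much of the state's description as can be read in time $t$.

Answer each request of the learner with an unused root or successor. This simulates the task exactly, resets included. Features and rewards are computed from the stored data and the digraph.

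Run $O(N\log N)$ independent copies and keep the best cut. There are at most $(2N)^{2N}$ digraphs, so one choice of all forests and random bits succeeds on all of them. Hard-wiring this choice gives a circuit of size $(KNt)^{O(L)}$. $\square$

### A.3 Proposition 2: correctness of the AIBMDP

Elements of $\Omega$ are paths, so a deterministic policy started at $(\mathrm{root},s)$ assigns at most one promise to each of them. By induction from the leaves, the policies that never reach a state without actions are exactly the trees with signature $s$. A leaf of depth $\ell$ is reached with probability $2^{-\ell}$, so the return is the total leaf weight.

Consider a subtree of height $h$ whose box contains sample points. Its agreement rate with $U_i$ in that box is the $q$-weighted average of the rates of its children. Each rounding loses at most one grid step. By induction, the rate exceeds the $i$-th signature entry by between $0$ and $h+1$ steps. At the root this is between $0$ and $1/m$. $\square$

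### A.4 Theorem 2: analysis of the learner

We prove a slightly more general statement, which Proposition 3 needs:

- each leaf may play an action drawn from a known distribution, determined by its label and depth;
- $r(x,a,\ell)\in[-1,1]$ may be arbitrary, provided that playing $a$ at $x$ reveals it for all $\ell$.

The agreement of $T$ and $U$ at $x$ is then $\sum_aT(a|x)U(a|x)$. Leaf signatures average this quantity, and Proposition 2 is unchanged.

Put $\delta=H^2\eta=\varepsilon/150$, and note that $\gamma^\Lambda\le\eta$. Let $T^*$ be optimal and $\lambda^*=\lambda^{T^*}$. In this subsection, $\mu$ and $P_0$ denote the initial law and the kernel of action $0$ on base states.

Put $\Delta_{x,a}=P_{x,a}-P_{x,0}$. Lift the measure of Proposition 1 to base states by $\nu(z,y)=\nu(z)W(y|z)$. Clipping $\Delta_{x,a}$ to $[-\nu,\nu]$ gives
$$\Delta_{x,a}=\Delta^\flat_{x,a}+\Delta^\sharp_{x,a},\quad|\Delta^\flat_{x,a}|\le\nu,\quad\|\Delta^\flat_{x,a}\|\le2,\quad\|\Delta^\sharp_{x,a}\|\le4\eta,\quad\|\nu\|\le2n.\tag{4}$$

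**Some guess is good.** Put
$$F=\sum_{x,a}\lambda^*(x)T^*(a|x)\Delta_{x,a},\qquad\hat F=\frac1k\sum_{i=1}^k\Delta_{\beta_i,a_i},$$
where $\Delta_{\beta,a}=\sum_x\beta(x)\Delta_{x,a}$. Call a guess *good* if $\|\hat F-F\|\le44\eta$.

First imagine drawing $k$ independent anchors by following $T^*$ up to time $\tau$. With resets, record the last state and action. Without resets, record the history of leaves and actions.

In the second case, the action probabilities of $T^*$ are constant on each leaf. The conditional law of $x_\tau$ given the history is therefore exactly the law $\beta$ produced by replay. Moreover, the probability of the history under $T^*$ is at most the success probability of one replay.

In both cases $\mathbb E\hat F=\mathbb E\Delta_{x_\tau,a_\tau}$. The cap on $\tau$ matters with probability at most $\eta$, so $\|\mathbb E\hat F-F\|\le4\eta$.

We now use Maurey's sampling argument (Pisier, 1981). The bounds (4) are preserved by averaging over $\beta$. Bounding each coordinate's deviation by its standard deviation, and then using Cauchy–Schwarz, we get
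$$\mathbb E\|\hat F-\mathbb E\hat F\|\le8\eta+\sum_{x'}\sqrt{\frac{\nu(x')\,\mathbb E|\Delta^\flat_{\beta,a}(x')|}k}\le8\eta+\sqrt{\frac{4n}k}\le10\eta .$$
By Markov's inequality, the imagined guess is good with probability at least $3/4$.

*With resets.* Under uniform actions, each trajectory has at least $K^{-(\Lambda+1)}$ times its probability under $T^*$. An actual guess is thus good with probability at least $\frac34K^{-k(\Lambda+1)}$. Some guess is good with probability at least $1-e^{-3}>0.95$.

*Without resets.* There are at most $M=(K|\Omega|)^{\Lambda+2}$ histories. Those with replay probability below $1/(4kM)$ have total probability at most $1/(4k)$ under $T^*$. So some good tuple contains none of them. For that tuple, sampling an anchor takes at most $4kM$ episodes on average. We abort each run at 100 times the resulting bound on its expected time, which aborts this run with probability at most $0.01$.

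From now on, fix one such good guess.

**The signed sampler approximates $\lambda^*$.** Let $G=(1-\gamma)(I-\gamma P_0)^{-1}$. This Markov kernel plays action $0$ for an uncapped geometric time. Let $\tilde G$ be its capped version. The flow equation $\lambda^*=(1-\gamma)\mu+\gamma\lambda^*P_0+\gamma F$ and the definition of Step 2 give
$$\lambda^*=(\mu+\gamma HF)\,G,\qquad\hat\lambda=(\mu+\gamma H\hat F)\,\tilde G .$$
Rows of $G$ and $\tilde G$ differ by at most $2\eta$, and $\|\mu+\gamma HF\|\le2H$. Therefore
$$\|\hat\lambda-\lambda^*\|\le48H\eta,\qquad\|\hat\lambda\|\le2,\qquad|\hat\lambda|\le2H\rho .$$

By definition, $b(U)=\hat\lambda(r_U)$ and $c_T(U)=\gamma\sum_{x,a}\hat\lambda(x)U(a|x)P_{x,a}(V^T)$. The bracket in (1) is at most $2H$ in absolute value. So, for every $T$,
$$J(T^*)-J(T)\le\big[b(T^*)-b(T)\big]+\big[c_T(T^*)-c_T(T)\big]+96\delta .\tag{5}$$

**Estimates.** Draw $(\sigma,x)$ from the sampler and play a uniform action $a$.

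- For $\hat b(U)$, average $(2H-1)K\sigma\,U(a|x)\,r(x,a,\ell_U(x))$.
- For $\hat c_T(U)$, average $\gamma(2H-1)K\sigma\,U(a|x)\,Y$, where $Y$ is the discounted return of $T$ over the next $\Lambda$ steps.

Both estimates are sums over the leaves of $U$. The first is unbiased, and the second has bias at most $2H\cdot H\gamma^\Lambda\le2\delta$.

Let $\alpha(T,U)=\mathbb E_{x\sim\rho}\sum_aT(a|x)U(a|x)$, and let $\hat\alpha$ be its empirical value on the signature sample. Use $\mathrm{poly}(m,D)\log|\mathcal T|$ fresh samples for each estimate. Hoeffding's inequality and a union bound give, with probability at least $0.95$,
$$|\hat b-b|\le\delta,\qquad|\hat c_T-c_T|\le3\delta,\qquad|\hat\alpha-\alpha|\le1/m,\tag{6}$$
uniformly over all tree arguments and for every $T$ whose $c_T$ is estimated in this run. Assume (6).

**Some round has a small gain.** Let $(T_j,T_j')$ be the pair added in round $j$, and put $u_j(x,a)=T_j'(a|x)-T_j(a|x)$. Use the inner product $\langle u,v\rangle=\sum_{x,a}\rho(x)u(x,a)v(x,a)$. Then $\langle u_j,u_j\rangle\le2$. For $i<j$,
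$$\langle u_j,u_i\rangle=\big[\alpha(T'_j,T'_i)-\alpha(T_j,T'_i)\big]-\big[\alpha(T'_j,T_i)-\alpha(T_j,T_i)\big].$$
In round $j$, the trees $T_j$ and $T_j'$ have the same signature, and $T_i,T_i'$ are references. By Proposition 2 and (6), each bracket is at most $3/m$ in absolute value. The Gram matrix of $u_1,\dots,u_m$ thus has absolute row sums at most $8$. Hence, for every $g$,
$$\sum_{j=1}^m\langle u_j,g\rangle^2\le8\langle g,g\rangle .\tag{7}$$

Put $\Phi_j=\sum_{x,a}\hat\lambda(x)u_j(x,a)\Delta_{x,a}$, and split it as $\Phi_j^\flat+\Phi_j^\sharp$ according to (4). Since $\|\hat\lambda\|\le2$ and $\sum_a|u_j(x,a)|\le2$, we have $\|\Phi_j^\sharp\|\le16\eta$.

For each state $x'$, we have $\Phi^\flat_j(x')=\langle u_j,g_{x'}\rangle$, where $g_{x'}(x,a)=\hat\lambda(x)\Delta^\flat_{x,a}(x')/\rho(x)$ on the support of $\rho$. Furthermore,
$$\langle g_{x'},g_{x'}\rangle\le2H\,\nu(x')\,q(x'),\qquad\text{where }\ q(x')=\sum_{x,a}|\hat\lambda(x)|\,|\Delta^\flat_{x,a}(x')|,$$
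and $\|q\|\le4K$. By (7) and two applications of Cauchy–Schwarz,
$$\frac1m\sum_j\|\Phi^\flat_j\|\le\sum_{x'}\sqrt{\frac{16H\,\nu(x')q(x')}m}\le\sqrt{\frac{128HKn}m}\le4\eta .$$

Some round $j$ therefore has $\|\Phi_j\|\le20\eta$. Since $\sum_au_j(x,a)=0$,
$$c_{T_j}(T'_j)-c_{T_j}(T_j)=\gamma\,\Phi_j(V^{T_j})\le20H\eta\le20\delta .$$
By (6), the gain of this pair is at most $26\delta$. It was the largest gain of round $j$.

**That round has a near-optimal candidate.** Let $s$ be the signature of $T^*$ in round $j$. Since $T_s$ maximizes $\hat b$ among trees with signature $s$,
$$b(T^*)-b(T_s)\le2\delta.$$
Since $T'_s$ maximizes $\hat c_{T_s}$ among the same trees,
$$c_{T_s}(T^*)-c_{T_s}(T_s)\le\hat c_{T_s}(T'_s)-\hat c_{T_s}(T_s)+6\delta\le32\delta .$$
By (5), $J(T^*)-J(T_s)\le130\delta$.

Step 4 uses rollouts of length $\Lambda$. With $O(\delta^{-2}\log(\text{number of candidates}))$ rollouts each, all candidates are evaluated within $2\delta$ with probability at least $0.95$. The returned tree then loses at most $134\delta<\varepsilon$. The failure probabilities sum to less than $1/4$.

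**Running time.** An episode has at most $\Lambda$ steps to reach an anchor, one anchor action, $\Lambda$ steps of action $0$, one uniform action and $\Lambda$ rollout steps. This gives the horizon $3\Lambda+2$.

We have $|\Sigma|\le(m(D+1)+1)^{2m}$. Backward induction in an AIBMDP costs $\mathrm{poly}(m)|\Sigma|^2|\Omega|$. A sample point lies in at most $(D+1)(pd)^D$ boxes, so computing one set of leaf weights or leaf signatures costs $\mathrm{poly}(m,D)|\Omega|\log|\Omega|$. With resets, one guess therefore costs $(m(D+1))^{O(m)}|\Omega|\log|\Omega|$.

For every integer $i$ we have $D^i\le(2i)!\,e^{\sqrt D}$, and $e^{\sqrt D}=|\Omega|^{o(1)}$. The cost per guess is thus $m^{O(m)}|\Omega|^{1+o(1)}$.

Finally, $k\Lambda\log K=O(m\log m)$. There are $m^{O(m)}$ guesses with resets. Without resets there are at most $M^k=|\Omega|^{O(m\log m)}$ guesses, each slowed by a factor $O(kM)$. Step 4 fits within the same bounds. $\square$

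### A.5 Theorem 3: the dichotomy

In case (a), apply Theorem 2 with $n=\max(1,\sup_{\mathcal P}\mathrm{sig}_\eta)$ and $\eta=\varepsilon/(150H^2)$. Then $m$ is a constant.

In case (b), fix $\eta$ with $\sup_{\mathcal P}\mathrm{sig}_\eta=\infty$. Take $\varepsilon$ from Theorem 1, which does not depend on $N$. For every $N$, some plant in $\mathcal P$ satisfies the hypothesis of that theorem, and $|\Omega|=\Theta(N)$. Since $K$ and $L$ are constants, time $|\Omega|^{O(1)}$ would give $\mathrm{Cut}_\xi(N)=N^{O(1)}$. Likewise, time $2^{o(|\Omega|)}$ would give $\mathrm{Cut}_\xi(N)=2^{o(N)}$. $\square$

### A.6 Proposition 3: discounted tests

Add an action *stop*, which leads to an absorbing state $\bot$ where all rewards are $0$. The learner can simulate it. Let a leaf of depth $\ell$ with label $a$ play $a$ with probability $\gamma^\ell$ and *stop* otherwise. Away from $\bot$, put
$$r(x,a,\ell)=R(x,a)+\zeta H(1-\gamma^\ell),\qquad R(x,\textit{stop})=0.$$
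At a state $x$ in that leaf, the Bellman equation becomes
$$V(x)=\zeta(1+\gamma+\dots+\gamma^{\ell-1})+\gamma^\ell R(x,a)+\gamma^{\ell+1}P_{x,a}(V).$$
This is the equation for discounted tests.

The new plant is dominated by $C\nu$ plus a unit mass at $\bot$, so its signalling number is at most $(C+1)/\eta$. Divide the rewards and $\varepsilon$ by $1+|\zeta|H$, and apply the general statement of Appendix A.4. $\square$

## References

- Amortila, Foster, Jiang, Krishnamurthy, Mhammedi (2024). Reinforcement learning under latent dynamics. arXiv:2410.17904.
- Arora, Karger, Karpinski (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. *JCSS*.
- Arora, Lund, Motwani, Sudan, Szegedy (1998). Proof verification and the hardness of approximation problems. *JACM*.
- Bagnell, Kakade, Ng, Schneider (2003). Policy search by dynamic programming. *NIPS*.
- Bastani, Pu, Solar-Lezama (2018). Verifiable reinforcement learning via policy extraction. *NeurIPS*.
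- Dinur (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*.
- Frieze, Kannan (1999). Quick approximation to matrices and applications. *Combinatorica*.
- Kadec, Pełczyński (1962). Bases, lacunary sequences and complemented subspaces in the spaces $L_p$. *Studia Math.*
- Kakade, Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Kohler, Akrour, Preux (2023a). Optimal interpretability-performance trade-off of classification trees with black-box reinforcement learning. arXiv:2304.05839.
- Kohler, Akrour, Preux (2023b). Limits of actor-critic algorithms for decision tree policies learning in IBMDPs. arXiv:2309.13365.
- Kohler, Akrour, Preux (2026). Limits of reinforcement learning for decision trees in Markov decision processes. *Reinforcement Learning Journal*.
- Krishnamurthy, Li, Sekhari (2025). The role of environment access in agnostic reinforcement learning. arXiv:2504.05405.
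- Littman (1994). Memoryless policies: theoretical limitations and practical results. *SAB*.
- Lusena, Goldsmith, Mundhenk (2001). Nonapproximability results for partially observable Markov decision processes. *JAIR*.
- Manurangsi, Raghavendra (2017). A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*.
- McMahan (2024). Deterministic policies for constrained reinforcement learning in polynomial time. arXiv:2405.14183.
- Ng, Harada, Russell (1999). Policy invariance under reward transformations. *ICML*.
- Nijssen, Fromont (2007). Mining optimal decision trees from itemset lattices. *KDD*.
- Papadimitriou, Yannakakis (1991). Optimization, approximation, and complexity classes. *JCSS*.
- Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*.
- Romero, Wrochna, Živný (2021). Treewidth-pliability and PTAS for Max-CSPs. *SODA*.
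- Rosenthal (1970). On relatively disjoint families of measures, with some applications to Banach space theory. *Studia Math.*
- Sekhari, Dann, Mohri, Mansour, Sridharan (2021). Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*.
- Topin, Milani, Fang, Veloso (2021). Iterative bounding MDPs: learning interpretable policies via non-interpretable methods. *AAAI*.
- Vos, Verwer (2023). Optimal decision tree policies for Markov decision processes. arXiv:2301.13185.
- Witsenhausen (1968). A counterexample in stochastic optimum control. *SIAM J. Control*.
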